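# Long-run Limits of Fixed Point Sets of the Set-based Bellman Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by Markov decision processes (MDPs) and stochastic games whose parameters vary over long horizons, we ask whether the normalized fixed point set of the set-based Bellman operator converges as the discount factor tends to one. The answer depends on three features of the dynamics: control, chance, and uncertainty about which transitions are possible. We prove convergence in the Hausdorff distance whenever no strongly connected component has all three. The parameter set may be any compact set, and undiscounted set-based value iteration has the same limit. We then show that the three features together can destroy the limit. In an MDP with eight states, known costs and two transition kernels, the normalized upper bound oscillates over almost the whole range of the costs. Finally, we apply these results to value function trajectories in stochastic games.

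## 1 Introduction

Discounted and average cost Markov decision processes (MDPs) are linked by a theorem of Blackwell [2]. If $V^\star_\gamma$ is the fixed point of the Bellman operator with discount factor $\gamma$, then $(1-\gamma)V^\star_\gamma$ converges as $\gamma\to1$. Its limit is also the limit of the optimal average cost over $n$ steps [10]. Long-run performance therefore does not depend on exactly how the horizon is modeled.

When the parameters of an MDP change at every step, value iteration approaches a set. Li, Adjé, Garoche and Açıkmeşe identified this set as the fixed point $\mathcal V^\star_\gamma$ of a *set-based Bellman operator*, and used it to bound learning trajectories and Nash equilibrium values in stochastic games [7, 8]. Their theory concerns one discount factor at a time. We ask whether it has a long-run counterpart: does $(1-\gamma)\mathcal V^\star_\gamma$ converge?

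We prove that it does, provided that each strongly connected component of the state space is uncontrolled, or is deterministic, or has transition probabilities with a fixed support (Theorem 1). The parameter set need not be convex, rectangular or semialgebraic. The theorem covers the entire cost-uncertain model of [7], as well as policy evaluation and optimal stopping under arbitrary transition uncertainty. Discounted and finite-horizon costs give the same limit set.

A component that has none of the three properties can behave very differently. With two transition kernels and known costs in $\{0,1\}$, the normalized upper bound can oscillate forever between $\epsilon$ and $1-\epsilon$ (Theorem 2).

Blackwell's argument uses the fact that there are finitely many deterministic stationary policies. Points of $\mathcal V^\star_\gamma$ come from infinite parameter sequences, so we argue differently. We show that every long sequence can be compressed to any sufficiently long shorter horizon while nearly preserving its optimal cost from every state.

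Section 2 reviews related research, and Section 3 defines the model. Section 4 proves convergence, Section 5 constructs the divergent example, and Section 6 treats stochastic games.

## 2 Related Research

Fixed point sets were constructed for uncertain costs in [7] and for uncertain transitions in [8]. They are attractors in the sense of Hutchinson [6].

The long-run results known to us concern the coordinate-wise bounds of these sets. Under rectangular uncertainty, the upper bound is the value of a zero-sum game, whose limit is studied in [1, 5, 18]. With a single action, each bound is the value of an MDP without observations, and it converges by results of Rosenberg, Solan and Vieille [13] and Renault [11]. Scalar results of this kind do not determine a non-convex set. They also do not cover a decision maker who optimizes against parameters coupled across states. Non-rectangular average cost problems are studied in [17], with an uncertain kernel that is constant in time.

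Our convergence proof borrows three ideas. The replacement of long sequences by short ones through compactness appears in [11, 13]. The analysis of min-plus products through Simon's factorization forests [14] follows Colcombet and Daviaud [3], who used it to compare distance automata. End components come from de Alfaro [4]. We add a sampling lemma for min-plus products and a comparison estimate that handles all three kinds of component along the same parameter sequence.

Zero-sum games without a limit value were found by Vigeral [16], Ziliotto [19], and Sorin and Vigeral [15]. Divergent equilibrium payoff sets appear in [12]. Our example uses the reversible structure of [15, 16] and Ziliotto's device of generating probabilities $p$ and $p^2$ by waiting. In our model, however, the adversary is a single predetermined sequence of two kernels, which observes neither states nor actions and is known to the decision maker.

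## 3 MDP and Set-based Bellman Operator

**Notation.** We write $[S]=\{0,\dots,S-1\}$. The maximum norm is $\|\cdot\|$, and $d_H$ is the associated Hausdorff distance. The *span* of a function on a finite set is its maximum minus its minimum.

An MDP has states $[S]$, actions $[A]$ and a parameter $m=(C,P)$. Here $C_{sa}$ is a cost, and $P_{s',sa}$ is the probability of moving from $s$ to $s'$ under action $a$. The parameter ranges over a non-empty compact set $\mathcal M$. After an affine change of costs, we assume $C_{sa}\in[0,1]$.

**Definition 1 (Set-based Bellman operator).** For $\gamma\in(0,1]$, let
$$
f^\gamma_m(V)_s=\min_a\Big\{C_{sa}+\gamma\sum_{s'}P_{s',sa}V_{s'}\Big\},\qquad
F^\gamma(\mathcal V)=\{f^\gamma_m(V): m\in\mathcal M,\ V\in\mathcal V\}.
$$

For $\gamma<1$, the operator $F^\gamma$ has a unique non-empty compact fixed point $\mathcal V^\star_\gamma$ [7, 8]. We write $\mathcal V^n$ for the $n$-th iterate of $F^1$ from $\{0\}$.

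A *word* is a sequence $w=(m_0,m_1,\dots)$ in $\mathcal M$, with $m_t=(C^t,P^t)$. An *evaluation* is a sequence $\theta$ of non-negative weights with sum one. Given both, define
$$
v^\theta_t(s)=\min_\pi\ \mathbb E^\pi\Big[\sum_{r\ge t}\theta_rC^r_{s_ra_r}\ \Big|\ s_t=s\Big],
$$
where step $r$ uses the kernel $P^r$ and the policy may depend on time. These vectors lie in $[0,1]^S$ and satisfy
$$
v^\theta_t(s)=\min_a\Big\{\theta_tC^t_{sa}+\sum_{s'}P^t_{s',sa}v^\theta_{t+1}(s')\Big\}.\tag{1}
$$

Let $\mathcal G(\theta)$ be the set of all $v_0^\theta$ as the word varies. It is a continuous image of $\mathcal M^{\mathbb N}$, hence compact. Comparing costs policy by policy gives
$$
d_H(\mathcal G(\theta),\mathcal G(\theta'))\le\|\theta-\theta'\|_1.\tag{2}
$$
For $\theta_t=(1-\gamma)\gamma^t$, equation (1) shows that $\mathcal G(\theta)/(1-\gamma)$ is fixed by $F^\gamma$. Thus $\mathcal G(\theta)=(1-\gamma)\mathcal V^\star_\gamma$. Uniform weights on $n$ steps give $\mathcal G(\theta)=\mathcal V^n/n$.

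For a probability density $\phi$ on $[0,\infty)$ and a real $n>0$, put
$$
\theta^{\phi,n}_t=\int_{t/n}^{(t+1)/n}\phi,\qquad \mathcal G_n(\phi)=\mathcal G(\theta^{\phi,n}).
$$
The exponential density gives discounting with $\gamma=e^{-1/n}$, and the uniform density on $[0,1]$ gives the finite horizon. By (2), $d_H(\mathcal G_n(\phi),\mathcal G_n(\psi))\le\|\phi-\psi\|_{L^1}$.

**Example 1.** Let $\vartheta\in[0,1]$ be uncertain. States $0$ and $1$ are absorbing, with costs $\vartheta$ and $1-\vartheta$. At state $2$ one may remain at cost $\vartheta$ or move to state $1$ at cost $1-\vartheta$. Every normalized value has the form $(x,1-x,y)$ with $0\le y\le\min\{x,1-x\}$.

Constant parameters give only the two upper edges of this triangle. A word of zeros followed by ones, with one fractional entry between them, achieves any $x$ with $y\le1-\gamma$. Interpolating between the two words gives the intermediate values of $y$. The limit set is therefore the whole triangle, and it differs from the set of limits of stationary MDPs.

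## 4 Convergence of Fixed Point Sets

Draw an edge $s\to s'$ if $P_{s',sa}>0$ for some action and some parameter. A *component* is a strongly connected component of this graph. Under a given parameter, an action at $s$ is *non-leaving* if it has positive probability of remaining in the component of $s$.

**Definition 2 (Component types).** A component is

1. *uncontrolled* if, for each parameter and each of its states, all non-leaving actions have the same transition probabilities;
2. *deterministic* if, for each parameter and each of its states, every non-leaving action has a single successor;
3. *of fixed support* if, for each of its states $s$ and each action $a$, the set $\{s':P_{s',sa}>0\}$ is the same for all parameters.

We call $\mathcal M$ *tame* if every component has at least one of these types.

Cost uncertainty alone is tame, because all supports are fixed. Policy evaluation and optimal stopping are tame under any transition uncertainty, because all components are uncontrolled.

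The proof has three steps. We concentrate the weights of an evaluation on a bounded number of blocks, show that this changes the value only slightly, and shorten the stretches that no longer carry weight.

### 4.1 Sampling min-plus products

The min-plus product is $(M\otimes M')_{ij}=\min_k(M_{ik}+M'_{kj})$. Let $u=(M_1,\dots,M_N)$ be a sequence of square matrices with entries in $[0,1]\cup\{\infty\}$, and write $|u|=N$. For $x\in\mathbb R_+^N$, put
$$
u[x]=(x_1M_1)\otimes\cdots\otimes(x_NM_N),\qquad 0\cdot\infty=\infty .
$$
We write $u[p]$ when all weights equal $p$, and $u[I]$ when $x$ is the indicator of a set $I$.

The infinite entries of $u[x]$ do not depend on $x$, and we measure differences only on the finite entries. The errors of the factors in a product at most add up. In particular, $\|u[x]-u[x']\|\le\|x-x'\|_1$. Also, $u[p]=p\,u[1]$.

**Lemma 1 (Simon [14]).** *Consider a morphism from the non-empty finite sequences over an alphabet to a finite semigroup. Let $\mathcal F_0$ consist of the single letters. Let $\mathcal F_{h+1}$ consist of $\mathcal F_h$, all concatenations of two members of $\mathcal F_h$, and all concatenations of members of $\mathcal F_h$ that share the same idempotent image. Then some $\mathcal F_h$ contains every non-empty finite sequence.*

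The alphabet may be infinite, since only the images of the letters matter.

**Proposition 1.** *For every $d$ and $\epsilon>0$ there is an integer $K$ with the following property. Every sequence $u$ of $N\ge K$ matrices of a common size at most $d$ has an index set $I$ with $|I|=K$ and*
$$
\big\|u[I]/K-u[1]/N\big\|\le\epsilon .
$$

*Proof.* Pad the matrices to size $d$, and append a diagonal entry equal to $1$, with $\infty$ elsewhere in its row and column. This *counting entry* records the total weight. We keep the letter $d$ for the new size.

Call a family of sequences *roundable* if, for every $\epsilon>0$, there is $B\ge1$ such that each member $u$ and each $p\in(0,1]$ admit a set $I$ with
$$
\|u[I]-u[p]\|\le\epsilon p|u|+B.\tag{3}
$$
It suffices to show that the family of all sequences is roundable. Indeed, for $p=K/N$ the counting entry gives $\big||I|-K\big|\le\epsilon K+B$. Adding or removing that many indices leaves a normalized error of at most $2\epsilon+2B/K$.

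We apply Lemma 1 to the morphism $u\mapsto u[0]$ and use induction on $h$. Single letters are roundable. Suppose that $\mathcal F_h$ is roundable. Since errors add up, so are concatenations of a bounded number of its members. It remains to treat $u=u_1\cdots u_k$ with $u_i\in\mathcal F_h$ and $u_i[0]=E=E\otimes E$.

*Groups.* Fix $\epsilon\in(0,1)$ and $r=\lceil1/\epsilon\rceil$. Divide the factors into consecutive batches of $r$, and mark a shortest factor in each full batch. Give the marked factors weight zero, which causes an error of at most $\epsilon p|u|$.

The marked factors separate the others into groups $G_0,\dots,G_b$, each consisting of at most $2r$ factors and possibly empty. Let $B$ be the constant in (3) for such groups, and put $H=B/\epsilon$. Round $G_0$ and $G_b$ by (3). If $b\le1$, we are done.

For each non-empty inner group, $0<j<b$, put
$$
q_j=\max\{p,\ \min\{1,H/|G_j|\}\}.
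$$
Either $q_j=1$ or $q_j|G_j|\ge H$. In both cases there is a set $I_j$ with
$$
\|G_j[I_j]-G_j[q_j]\|\le2\epsilon q_j|G_j|.\tag{4}
$$
For an empty group take $q_j=p$.

Let $\xi_j$ be independent Bernoulli variables with means $p/q_j$, and let $X_j=\xi_jq_j-p$. Either $q_j=p$, in which case $X_j=0$, or $q_j|G_j|\le H$. Hence
$$
\mathbb EX_j=0,\qquad |X_j|\,|G_j|\le H,\qquad |G_j|^2\,\mathbb EX_j^2\le Hp|G_j|.\tag{5}
$$

*Changing the weight of group $j$ from $p$ to $\xi_jq_j$.* Put $R_j=E\otimes G_j[1]\otimes E$. This matrix has the same infinite entries as $E$, and its finite entries lie in $[0,|G_j|]$. If each inner group has a constant weight $y_j$, then the product between $G_0$ and $G_b$ is
$$
(y_1R_1)\otimes\cdots\otimes(y_{b-1}R_{b-1}).
$$

Write $s\sim s'$ if $E_{ss'}=E_{s's}=0$. This relation is symmetric and transitive. Since $E\otimes R_j=R_j\otimes E=R_j$, the matrix $R_j$ is constant on pairs of states from any one class.

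Consider a path $s_0,\dots,s_{b-1}$ of finite cost in the product. If $s_{j-1}\not\sim s_j$, then idempotence of $E$ prevents the path from returning to $s_{j-1}$. There are thus at most $d$ such steps. The other steps form at most $d+1$ runs, each inside one class. The change of weights therefore alters the cost of every path by at most $dH+2(d+1)Y$, where
$$
Y=\max_{s:\,s\sim s}\ \max_i\Big|\sum_{j\le i}X_j(R_j)_{ss}\Big|.
$$
Doob's maximal inequality and (5) give $\mathbb EY^2\le4dHp|u|$. Fix an outcome with
$$
Y\le2\sqrt{dHp|u|}\le\epsilon p|u|+dH/\epsilon .
$$

*Rounding.* Keep $I_j$ when $\xi_j=1$, and nothing from $G_j$ otherwise. The counting entry gives $\sum_j\xi_jq_j|G_j|\le p|u|+Y$, so by (4) this last step causes an error of at most $2\epsilon(p|u|+Y)$.

The total error is at most $(2d+8)\epsilon p|u|$ plus a constant independent of $u$ and $p$. As $\epsilon$ was arbitrary, $\mathcal F_{h+1}$ is roundable. $\square$

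### 4.2 Cells and their summaries

Assume that $\mathcal M$ is tame, and assign one valid type to each component. We partition the states into *cells* and declare some actions *internal*.

An uncontrolled or deterministic component is a single cell. Its internal actions at time $t$ are the non-leaving actions under $m_t$.

In a component of fixed support, an *end component* is a set of states, with a non-empty set of actions at each state, that is closed and strongly connected under those actions. The union of two overlapping end components is an end component, so the maximal ones are disjoint. Each maximal end component is a cell, and its actions are internal. Each remaining state is a cell with no internal action, which we count as a deterministic cell.

A step is an *exit* if its action is not internal or if it ends outside the current cell.

**Lemma 2.** *The expected number of exits is at most a constant $D$, for all words, policies and initial states.*

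*Proof.* The process never returns to a component that it has left, and it makes at most one exit from an uncontrolled or deterministic component. Consider a component of fixed support. By compactness, its positive transition probabilities are at least some $\eta_0>0$.

Its cells can be ordered so that every non-internal action has a successor in an earlier cell or outside the component. Otherwise, greedy construction of the order stops at a non-empty collection of cells, each of which has a non-internal action with all successors in the collection. Choose one such action per cell, and take a subcollection that is closed and strongly connected under these choices. Together with its internal actions, it forms an end component containing a non-internal action. This contradicts maximality.

Each exit therefore moves to an earlier cell or leaves the component with probability at least $\eta_0$. After any history, with probability at least $\eta_0^S$, at most $S$ further exits occur in this component. Their expected number is thus at most $S\eta_0^{-S}$. $\square$

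Now fix a word and a horizon $T$.

For an uncontrolled cell, let $Q_t$ be the substochastic matrix whose row $s$ lists the probabilities of moving within the cell under an internal action at time $t$. Let $c_t(s)$ be the least cost of such an action. Both are zero if $s$ has no internal action.

For an end component, the internal actions define a strongly connected graph and move the process through its cyclic classes in order. A *channel* is a sequence $(\mathcal E_t)$ of successive cyclic classes. There is one channel for each choice of $\mathcal E_0$. Since the supports are fixed, there are constants $\ell\ge1$ and $\eta\in(0,1)$, depending only on $\mathcal M$, with the following property.

**(M)** Uniformly random internal actions lead from any state of $\mathcal E_t$ to any given state of $\mathcal E_{t+\ell}$ with probability at least $\eta$.

On a channel, let $\Phi_t(s)$ be the least expected unweighted cost from time $t$ to $T$ using only internal actions. By (M),
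$$
\operatorname{span}\Phi_t\le\ell+(1-\eta)\operatorname{span}\Phi_{t+\ell},
$$
so all these spans are at most $\ell/\eta$. Put
$$
\beta=1+\ell/\eta,\qquad h_t=\Phi_t-\min\Phi_t,\qquad g_t=\min\Phi_t-\min\Phi_{t+1}.
$$
The Bellman equation for $\Phi$ shows that every internal action satisfies
$$
C^t_{sa}=g_t+\alpha_t(s,a)+h_t(s)-\sum_{s'}P^t_{s',sa}h_{t+1}(s').\tag{6}
$$
Here $g_t$, $h_t$ and $\alpha_t$ take values in $[0,\beta]$, and every state has an internal action with $\alpha_t(s,a)=0$. None of these quantities depends on the evaluation.

**Definition 3 (Summary).** The *summary* of $\theta$ on a time interval $[t_1,t_2)$ consists of:

1. for each deterministic cell and each pair of its states, the least $\theta$-weighted cost of an internal path joining them across the interval, or $\infty$ if there is none;
2. for each uncontrolled cell, the vector $\sum_{t_1\le t<t_2}\theta_tQ_{t_1}\cdots Q_{t-1}c_t$;
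3. for each channel, the number $\sum_{t_1\le t<t_2}\theta_tg_t/\beta$.

Arrange the summary as a block diagonal min-plus matrix of size at most $S$, with each scalar from items 2 and 3 in its own diagonal block.

Suppose that the interval is cut into time blocks and that $\theta$ spreads mass $x_i$ uniformly over block $i$. Then the summary has the form $u[x]$ of Section 4.1. The matrix $M_i$ contains the least average path costs across block $i$, and the averages over that block of the unweighted summands in items 2 and 3. Its finite entries lie in $[0,1]$.

### 4.3 Changing the weights

For an evaluation supported on $[0,T)$, its *variation* is $\sum_{t=0}^T|\theta_t-\theta_{t-1}|$, where $\theta_{-1}=0$. The variation bounds every individual weight.

**Proposition 2.** *Let $\mathcal M$ be tame. Fix a word, and partition $[0,T)$ into $J$ intervals, called windows. Suppose that $\theta$ and $\theta'$ give mass $1/J$ to each window, have variation at most $\kappa\le1$, and have summaries within $J^{-2}$ of each other on each window. Then*
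$$
\|v^\theta_0-v^{\theta'}_0\|\le c_0/J+c_1\sqrt\kappa,
$$
*where $c_0$ depends only on $\mathcal M$, and $c_1$ only on $\mathcal M$ and $J$.*

*Proof.* Fix numbers $e_t(s)\in[0,1]$. In the *local problem*, the decision maker starts at $(t,s)$ and pays weighted costs up to and including the first exit. It then pays $e$ at the time and state reached by that exit. There is no final payment if no exit occurs before $T$. Let $W^\theta_t(s)$ be the optimal cost.

We will show that
$$
|W^\theta_t(s)-W^{\theta'}_t(s)|\le\Delta:=(3\beta+5)/J+c\sqrt\kappa\tag{7}
$$
for every $e$, with $c$ depending only on $\mathcal M$ and $J$.

This suffices. For $e=v^\theta$, dynamic programming gives $W^\theta=v^\theta$. Follow an optimal policy of the local $\theta'$-problem, and restart it after each exit. Summing (7) over these phases and applying Lemma 2 gives $v_0^{\theta'}\le v_0^\theta+(D+1)\Delta$. The reverse inequality follows by symmetry.

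*Deterministic cells.* An optimal local policy is an internal path, possibly followed by an exit. On each window that the internal path crosses completely, replace it by the best path with the same endpoints for the other evaluation. These replacements add at most $J\cdot J^{-2}$ to the cost. At most two other windows are involved, and they contribute at most $2/J$. This gives the bound $3/J$.

*Uncontrolled cells.* We may restrict to policies that use a cheapest internal action whenever they use an internal action. Define
$$
\chi_T=0,\qquad \chi_t=(\theta'_t-\theta_t)c_t+Q_t\chi_{t+1}.
$$
The assumption on summaries gives $\|\chi_t\|\le1/J$ at window boundaries, and hence $\|\chi_t\|\le2/J$ at all times.

Fix a policy. By telescoping, the expected difference between its two costs on internal actions is
$$
\chi_t(s)-\mathbb E\big[\chi_\tau(s_\tau);\ \text{the first exit uses a non-internal action, at time }\tau\big].
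$$
This is at most $4/J$ in absolute value. The costs of the non-internal action differ by at most $1/J$, and the final payment is the same. This gives the bound $5/J$.

*End components.* We work on the channel containing $(t,s)$. Let $\tau$ be the time of the first exit, or $T$ if there is none. Let $b_r(s)$ be the least expectation of $e_{r+1}$ over non-internal actions, with $b_r(s)=\infty$ if there are none and $b_T=0$. Put
$$
\Gamma_r=\sum_{i<r}\theta_ig_i,\qquad U^\theta_t(s)=\min\mathbb E\big[\Gamma_\tau-\Gamma_t+b_\tau(s_\tau)\big].
$$
Splitting $[t,\tau)$ into whole windows and at most two partial windows gives
$$
|U^\theta-U^{\theta'}|\le3\beta/J.\tag{8}
$$

Substitute (6) into the local cost. Summation by parts bounds the contribution of the $h$ terms by $\beta\kappa$, and the exit action costs at most $\kappa$. Since $\alpha\ge0$, we obtain
$$
W^\theta\ge U^\theta-\beta\kappa.\tag{9}
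$$
Moreover, any policy whose exit action attains $b_\tau$ has cost at most
$$
\mathbb E\Big[\Gamma_\tau-\Gamma_t+b_\tau(s_\tau)+\sum_{t\le r<\tau}\theta_r\alpha_r(s_r,a_r)\Big]+(\beta+1)\kappa.\tag{10}
$$
It remains to find a policy that reaches good exits while keeping the $\alpha$ terms small.

Let $y_r(s)$ be $\Gamma_r+b_r(s)$ rounded up to a multiple of $1/J$. Its finite values lie in $[0,\beta+2]$. Define
$$
u_T=y_T,\qquad u_r(s)=\min\Big\{y_r(s),\ \min_{a\text{ internal}}\sum_{s'}P^r_{s',sa}u_{r+1}(s')\Big\}.
$$
Then $u_t\le\Gamma_t+U^\theta_t+1/J$. Let $\bar u_r$ and $\sigma_r$ be the maximum and the span of $u_r$ on $\mathcal E_r$. We claim that
$$
\sum_r\sqrt{\sigma_r}\le Z\tag{11}
$$
for a constant $Z$ depending only on $\ell$, $\eta$ and $J$.

The sequence $\bar u_r$ is non-decreasing, and (M) gives
$$
\bar u_r\le\bar u_{r+\ell}-\eta\sigma_{r+\ell}.\tag{12}
$$
Put $z_r=\min_{\mathcal E_r}y_r$ and $\zeta_r=\max\{\bar u_r-z_r,0\}$, so that $\zeta_r\le\sigma_r$. If $z_r=z_{r'}$ and $r+\ell\le r'$, then (12) gives $\zeta_r\le(1-\eta)\zeta_{r'}$. The times with any one finite value of $z_r$ thus contribute at most
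$$
\frac{\ell\sqrt{\beta+2}}{1-\sqrt{1-\eta}}
$$
to $\sum_r\sqrt{\zeta_r}$. There are at most $J(\beta+2)+1$ such values, so this sum is bounded.

Next, $\min u_r\ge\min\{\min u_{r+\ell},z_r,\dots,z_{r+\ell-1}\}$. Together with (12), this gives
$$
\sigma_r\le\max\{(1-\eta)\sigma_{r+\ell},\ \zeta_r,\dots,\zeta_{r+\ell-1}\}.
$$
Take square roots and sum over $r\le T-\ell$, bounding the last $\ell$ spans by $\beta+2$. This proves (11).

Now use the following policy. Exit when $u_r(s)=y_r(s)$. Otherwise, if $\sigma_{r+1}\le\beta\kappa$, take an internal action with $\alpha_r=0$. In the remaining case, take an internal action attaining $u_r(s)$.

At each step, the expected increase of $u$ plus the payment $\theta_r\alpha_r$ is at most
$$
\min\{\sigma_{r+1},\beta\kappa\}\le\sqrt{\beta\kappa\,\sigma_{r+1}}.
$$
By (10) and (11),
$$
W^\theta\le U^\theta+1/J+Z\sqrt{\beta\kappa}+(\beta+1)\kappa.
$$
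This inequality and (9) hold for both evaluations. With (8), they prove (7). $\square$

### 4.4 Existence of the limit set

Let $\hat f_m$ be the operator in (1) with weight zero. For a finite word $w$, let $\hat f_w$ be the corresponding composition.

**Lemma 3.** *For every $\epsilon>0$ there is a finite set of finite words such that each $\hat f_w$ is uniformly within $\epsilon$, on $[0,1]^S$, of $\hat f_{w'}$ for some $w'$ in that set.*

*Proof.* These operators are non-expansive maps of the cube into itself. By the Arzelà–Ascoli theorem, they form a totally bounded family. $\square$

**Theorem 1.** *If $\mathcal M$ is compact and tame, there is a non-empty compact set $\mathcal G^\star\subseteq[0,1]^S$ such that*
$$
\lim_{\gamma\to1}d_H\big((1-\gamma)\mathcal V^\star_\gamma,\ \mathcal G^\star\big)=0,\qquad
\lim_{n\to\infty}d_H\big(\mathcal V^n/n,\ \mathcal G^\star\big)=0.
$$
*More generally, $\mathcal G_n(\phi)$ converges to $\mathcal G^\star$ for every probability density $\phi$ on $[0,\infty)$.*

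*Proof.* We show that any two densities $\phi$ and $\psi$ satisfy
$$
\lim_{n\to\infty}\ \limsup_{N\to\infty}\ \sup_{v\in\mathcal G_N(\psi)}\operatorname{dist}\big(v,\mathcal G_n(\phi)\big)=0.\tag{13}
$$
This implies that every subsequential Hausdorff limit for $\psi$ is contained in every subsequential limit for $\phi$. By symmetry, all these limits coincide. The non-empty compact subsets of the cube form a compact space, so the theorem follows.

*Choice of constants.* Fix $\epsilon>0$. At a total cost of $2\epsilon$ in (13), replace both densities by step densities that are positive on an initial interval, vanish afterwards, and have steps of rational mass. For suitable arbitrarily large $J$, each can be divided into $J$ constant pieces of mass $1/J$. Fix such a $J$ with $c_0/J\le\epsilon$. Denote the lengths of the pieces by $a_j$ for $\phi$ and $b_j$ for $\psi$.

Take $K$ from Proposition 1 with size $S$ and accuracy $1/J$. Take the finite set of Lemma 3 with accuracy $\epsilon/(JK)$, and let $\ell_0$ bound the lengths of its words. These choices do not depend on $n$ or $N$. For large $n$, and then large $N$, put
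$$
L_j=\lfloor na_j/K\rfloor,\qquad N_j=\lfloor Nb_j/L_j\rfloor\ge K.
$$

*Sampling.* Form $J$ consecutive windows, the $j$-th consisting of $N_j$ blocks of length $L_j$. Let $\theta$ spread mass $1/J$ uniformly over each window. For fixed $n$, we have $\|\theta-\theta^{\psi,N}\|_1\to0$ as $N\to\infty$. By (2), it suffices to approximate $v_0^\theta$ for an arbitrary word.

Apply Proposition 1 to the summary of each window, selecting $K$ of its blocks. Let $\theta'$ spread mass $1/(JK)$ uniformly over each selected block. On each window, the summaries of $\theta$ and $\theta'$ differ by at most $J^{-2}$. Both evaluations have variation at most $\kappa=2/\min_jL_j$. Proposition 2 gives
$$
\|v_0^\theta-v_0^{\theta'}\|\le\epsilon+c_1\sqrt\kappa .
$$

*Shortening.* Each of the $JK$ selected blocks is preceded by a stretch of zero weight, possibly empty. Replace that stretch by its approximating word from Lemma 3, again with zero weight. The operators in (1) are non-expansive, and all intermediate values lie in the cube. The initial value therefore changes by at most $\epsilon$.

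The resulting evaluation $\theta''$ consists of $K$ blocks of length $L_1$, then $K$ blocks of length $L_2$, and so on. Each block has mass $1/(JK)$ and is preceded by a gap of length at most $\ell_0$. Hence $\|\theta''-\theta^{\phi,n}\|_1\to0$ as $n\to\infty$, uniformly in $N$ and in the word.

Since also $\kappa\to0$, inequality (2) bounds the upper limit in (13) by $4\epsilon$. $\square$

One side of the fixed point set converges without tameness.

**Corollary 1.** *For every compact $\mathcal M$, the sets $(1-\gamma)\mathcal V^\star_\gamma+\mathbb R^S_+$ converge in the Hausdorff distance.*

*Proof.* Combine each $m\in\mathcal M$ with each deterministic decision rule to obtain a compact set $\mathcal M'$ of single-action parameters. This set is tame. By (1), every value vector for $\mathcal M$ is a value vector for $\mathcal M'$. Conversely, every value vector for $\mathcal M'$ dominates one for $\mathcal M$. The two fixed point sets thus have the same sum with $\mathbb R^S_+$, and Theorem 1 applies. $\square$

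**Remark 1.** Theorem 1 admits no computable rate in general. For one action and finitely many rational parameters, such a rate would let us approximate the long-run value of an MDP without observations. That problem is undecidable [9].

## 5 Divergence with Two Transition Kernels

We now show that a single component with control, chance and varying support can prevent convergence.

**Theorem 2.** *For every $\epsilon>0$ there is an MDP with eight states, two actions, known costs in $\{0,1\}$ and two possible transition kernels such that, at some state $s$,*
$$
\liminf_{\gamma\to1}\ \max_{V\in\mathcal V^\star_\gamma}(1-\gamma)V_s\le\epsilon,\qquad
\limsup_{\gamma\to1}\ \max_{V\in\mathcal V^\star_\gamma}(1-\gamma)V_s\ge1-\epsilon.
$$
*The same inequalities hold for $\mathcal V^n/n$. With more states, they also hold for a set of kernels that is a line segment.*

*Proof.* Fix $\delta\in(0,1/2]$ and put $\rho=\delta^2$. The states $\mathsf0$ and $\mathsf1$ are absorbing. The cost is one at $\mathsf H$, $\mathsf H'$ and $\mathsf 1$, and zero elsewhere. The two kernels are called *wait* and *check*, and the two actions are *stay* and *run*. The action matters only where shown.

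| State | Wait | Check |
|---|---|---|
| $\mathsf L$ | $\mathsf L$ | $\mathsf L'$ with probability $\delta$, else $\mathsf U$ |
| $\mathsf H$ | $\mathsf H$ | stay: $\mathsf H'$ with probability $\delta$, else $\mathsf H$; run: $\mathsf R$ |
| $\mathsf U$ | $\mathsf U$ with probability $\rho$, else $\mathsf L$ | as for $\mathsf H$ |
| $\mathsf R$ | $\mathsf R$ with probability $\rho$, else $\mathsf L$ | $\mathsf 1$ |
| $\mathsf L'$ | $\mathsf L'$ with probability $\rho^2$, else $\mathsf L$ | $\mathsf 0$ |
| $\mathsf H'$ | $\mathsf H'$ with probability $\rho^2$, else $\mathsf H$ | $\mathsf 0$ |

The initial state is $\mathsf L$. Given a word, let $t_0<t_1<\cdots$ be its check times. Round $i$ opens at $t_i$, contains $k_i$ waits, and is charged the costs at times $t_i+1,\dots,t_{i+1}$. Put $p_i=\rho^{k_i}$. A round that never closes has $k_i=\infty$ and $p_i=0$.

At a check, call the process *low* if it is at $\mathsf L$, and *high* if it is at $\mathsf H$ or $\mathsf U$. Before absorption, there are three kinds of round.

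- A *low round* costs zero. It ends in $\mathsf 0$ with probability $\delta p_i^2$, and is *promoted* to high with probability $(1-\delta)p_i$. Otherwise the process remains low.
- A *stay round* costs one per step. It ends in $\mathsf 0$ with probability $\delta p_i^2$. Otherwise the process remains high.
- A *run round* costs zero. It ends in $\mathsf 1$ with probability $p_i$. Otherwise the process becomes low.

Let $\theta$ be either uniform on $n$ steps or discounted with $\gamma=1-1/n$. In both cases $\theta_t\le1/n$, and the non-increasing tails $\Theta_t=\sum_{r\ge t}\theta_r$ have sum at most $n$. Consequently, for every integer $k\ge1$,
$$
\sum_{i:\ k\le k_i<\infty}\Theta_{t_{i+1}}\le n/k.\tag{14}
$$
Put $p=\rho^k$ and $x=np^2/k$.

*Horizons with small cost.* Fix any word. Call a round *short* if $k_i<k$. Use the policy that stays in short rounds and runs in all others.

Let $\pi_i$ be the probability of being low or high when round $i$ opens. The probability of absorption at $\mathsf0$ is at most one, so $\sum_{\text{short}}\pi_i\delta p_i^2\le1$. Short rounds have $p_i\ge p/\rho$. Therefore
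$$
\sum_{\text{short}}\pi_i\le\frac{\rho^2}{\delta p^2},\qquad
\sum_{\text{short}}\pi_ip_i\le\frac{\rho}{\delta p}.\tag{15}
$$
A short round has weight at most $k/n$, so stay rounds cost at most $\rho^2/(\delta x)$ in total.

Assign each run to the most recent promotion. A promotion is assigned at most one run, and that run ends in $\mathsf 1$ with probability at most $p$. By (14) and (15), the expected cost paid at $\mathsf 1$ is at most
$$
p\sum_{i:\,k_i<\infty}\pi_ip_i\Theta_{t_{i+1}}\le\rho/\delta+x.
$$
Choose $n=\lceil\rho k/p^2\rceil$ and let $k\to\infty$, so that $x\to\rho$. Uniformly over words, the cost is at most $2\rho/\delta+\rho+o(1)\le3\delta+o(1)$.

*Horizons with large cost.* Use the periodic word consisting of a check followed by $k$ waits, and fix any policy. Let $N_{\rm low}$ and $N_{\rm run}$ be the expected numbers of low and run rounds.

Absorption at $\mathsf1$ has probability at most one, so $pN_{\rm run}\le1$. A run occurs between any two promotions, so $(1-\delta)pN_{\rm low}\le N_{\rm run}+1$. Since $p\le1/4$, we obtain $N_{\rm low}+N_{\rm run}\le3/p^2$.

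The cost is zero only at time zero, during low and run rounds, and after absorption at $\mathsf0$. Each round causes that absorption with probability at most $\delta p^2$. By (14), the expected cost is at least
$$
1-\frac1n-\frac{3(k+1)}{np^2}-\delta x.
$$
Choose $n=\lceil\delta^{-1/2}k/p^2\rceil$ and let $k\to\infty$. This bound tends to $1-4\sqrt\delta$. Taking $\delta$ small proves the claims for two kernels.

*A segment of kernels.* Fix $r\ge2$ and divide time into groups of $r$ steps. Enlarge the state to record the position within the group and the first letter, wait or check, of the group. If a later letter disagrees, the process is absorbed at cost zero. If all $r$ letters agree, the last step executes the corresponding original transition. Until absorption, each step has the cost of the underlying state.

This defines two kernels on the enlarged space. A word in the segment joining them is equivalent to drawing the letters independently, with time-dependent probabilities.

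In one group, let $\mu\le\mu'$ be the probabilities of the two unanimous patterns. The probabilities of any two complementary patterns have product $\mu\mu'$, hence sum at least $2\mu$. Disagreement therefore has probability at least $(2^r-2)\mu$. It follows that the probability of ever executing the less likely letter of a group before a disagreement is at most $1/(2^r-1)$.

Use an optimal policy for the word of more likely letters. Disagreement only lowers the cost. The new upper bound thus exceeds the original one by at most $1/(2^r-1)$, where discount $\gamma$ corresponds to $\gamma^r$ and horizon $rn$ corresponds to $n$. Repeating each letter of an original word $r$ times shows that the new upper bound is at least the original one. Taking $r$ large completes the proof. $\square$

## 6 Stochastic Games

Consider a two player stochastic game in which player one has costs $c_{sab}$ and the transition probabilities are $q_{s'sab}$. At each iteration, player two selects a policy $\pi_2$ from a non-empty compact set $\Pi_2$. As in [7], player one then faces the MDP
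$$
C_{sa}=\sum_b\pi_2(s,b)c_{sab},\qquad P_{s',sa}=\sum_b\pi_2(s,b)q_{s'sab},
$$
and performs one step of value iteration. Let $\mathcal M$ be the set of these parameters.

Every such trajectory approaches $\mathcal V^\star_\gamma$ [7, 8]. Conversely, take a point of $\mathcal V^\star_\gamma$ and a word that generates it. If player two plays longer and longer prefixes of this word, each in reverse order, contraction makes that point an accumulation point of the trajectory. Thus $\mathcal V^\star_\gamma$ is exactly the set of accumulation points that an opponent can produce.

**Corollary 2.** *The normalized set of these accumulation points converges as $\gamma\to1$ in each of the following cases:*

1. *in each component, the transitions depend on the action of only one player;*
2. *the game is arbitrary, and every policy in $\Pi_2$ gives positive probability to every action;*
3. *the transitions are deterministic, and $\Pi_2$ consists of deterministic policies.*

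*In the first case, if $\Pi_2$ contains all policies, the limit set contains every limit of player one's normalized Markov perfect equilibrium values.*

*Proof.* In the first case, a component controlled by player one has fixed support, and a component controlled by player two is uncontrolled. In the second case all supports are fixed, and in the third all components are deterministic. Theorem 1 applies.

In a Markov perfect equilibrium, player two's strategy defines a word, and player one responds optimally from every state. Player one's value therefore belongs to $\mathcal V^\star_\gamma$. $\square$

The first case contains all single controller games. The second contains every stochastic game played against an opponent with a fixed positive exploration rate.

## 7 Conclusion

Normalized fixed point sets have a long-run limit whenever no component combines control, chance and uncertain support, and this limit is the same for discounted and finite-horizon costs. A single component with all three features can make even the upper bound oscillate.

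The divergent example couples its transitions across states. We leave open whether the whole fixed point set converges in an arbitrary finite stochastic game with an unrestricted opponent, where the uncertainty is rectangular. In that setting, its greatest element converges by [1], and its sum with the non-negative orthant converges by Corollary 1.
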